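# Sharp Moment Conditions and Minimax Rates for the Spectral Density of Isotropic Boolean Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral density of an isotropic Boolean model in $\mathbb R^d$, $d\ge2$, with arbitrary compact grains and known volume fraction is estimated at a nonzero frequency from a growing cube $W$. The rotation average of the periodogram is shown to be consistent, even without smoothing, if the grain volume has a finite moment of order $(d+3)/(d+1)$. This exponent comes from Fourier restriction theory and cannot be lowered. Sharp exponents are also found for the variance bound, for mean-square consistency without smoothing, and for asymptotic normality of an edge-corrected version. The minimax rate is determined when a volume moment of order $q>(d+3)/(d+1)$ and a radius moment of order at most $q(d+1)/4$, both weighted by the intensity, are bounded by a sufficiently large constant. In the plane, with moments of orders four and two, this rate is $|W|^{-3/8}$.

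**Keywords** Boolean model; spectral density; rotation average; minimax lower bound; Fourier restriction; Knapp example

AMS 2020 *subject classification*: 60D05; 62M15; 62G20; 42B10

## 1 Introduction

We ask how well the spectral density $f$ of an isotropic Boolean model $\Xi\subset\mathbb R^d$, $d\ge2$, can be estimated from the window $W_n=[0,n]^d$ of volume $N=n^d$. The model has intensity $\lambda$, typical grain $M_0$ and known volume fraction $p\in(0,1)$. Böhm, Heinrich and Schmidt [2] introduced the estimator

$$\widehat f_n(x)=\frac1{Nb_n^d}\int k\Big(\frac{x-y}{b_n}\Big)\Big|\int_{W_n}(\mathbb 1_\Xi(z)-p)\,e^{i\langle y,z\rangle}dz\Big|^2dy .$$

Without assuming isotropy, they obtain asymptotic unbiasedness if $\mathbb E|M_0|^2<\infty$, and mean-square consistency with variance $O(1/(b_n^dN))$ if $\mathbb E|M_0|^4<\infty$. Their central limit theorem also requires moments of $\|M_0\|=\sup\{\|z\|:z\in M_0\}$. In their numerical study of isotropic models they average $\widehat f_n$ over circles, but their theorems do not treat this average.

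We study the mean $\overline f_n(\varrho)$ of $\widehat f_n$ over the sphere $\|x\|=\varrho>0$. Each property below holds if $|M_0|$ has a finite moment of the stated order; see Theorems 3.1, 3.2 and 5.1.

| Property of $\overline f_n(\varrho)$ | Order of the moment | $d=2$ |
|---|---|---|
| asymptotic unbiasedness, consistency in mean | $1+2/(d+1)$ | $5/3$ |
| mean-square consistency | $1+2/d$ | $2$ |
| asymptotic normality of $n^{(d-1)/2}(\overline f_n(\varrho)-f(\varrho))$ | $2d(d+3)/(d+1)^2$ | $20/9$ |
| variance $O(1/(b_nN))$ | $2+2/(d+1)$ | $8/3$ |

The first, second and fourth lines hold for all bandwidths $1/n\le b_n\to0$ and all kernels satisfying (3.1), which includes the case of no smoothing. The third line concerns $b_n=1/n$ with an edge correction, which can be omitted in the plane.

None of the four exponents can be lowered (Theorem 4.2). For the second line the counterexample uses $b_n=1/n$. For the third line there is a counterexample for every sequence of estimators.

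Theorems 3.3 and 4.1 give the minimax rate under the constraint $\lambda\,\mathbb E(|M_0|^q+\|M_0\|^\beta)\le L$, where $q>1+2/(d+1)$, $0\le\beta\le q(d+1)/4$ and $L$ is large enough. Two planar cases illustrate the result.

* For $\beta=0$ the rate is $N^{-\min\{1/4,\;1-5/(3q)\}}$. The unsmoothed rotation average attains it for all $q>5/3$ simultaneously.
* For $q=4$ and $\beta=2$, the moments used in Sections 3.3 and 4.2 of [2], the rate is $N^{-3/8}$. The rotation average with the Epanechnikov kernel and $b_n=n^{-1/2}$ attains it. The bias and variance bounds of [2] give $N^{-1/4}$.

The upper bounds combine the Poincaré inequality for Poisson processes with Tomas's restriction argument [13]. The lower bounds use striped grains modelled on Knapp's example; see [12]. These grains are disconnected. We make no optimality claim for convex grains, and for $\beta>q(d+1)/4$ we prove only the upper bound.

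## 2 Preliminaries

Fix $d\ge2$ and $\varrho>0$, write $W=W_n$, and put

$$\kappa=\frac{d-1}2,\qquad \theta=\frac{d+3}{d+1},\qquad\text{so that}\quad(\kappa+1)(\theta-1)=1 .$$

The letters $c,C$ denote positive constants that do not depend on $n$.

A model is specified by the finite, rotation invariant measure $\mu=\lambda\,\mathbb P(M_0\in\cdot)$ on compact sets. We always assume $\mathbb E|M_0\oplus b(o,1)|<\infty$, which makes $\Xi$ closed. The set $\Xi$ is the union of a Poisson process of grains with intensity measure $\Lambda=\iint\mathbb 1\{K+y\in\cdot\}\,dy\,\mu(dK)$. We write $m=|K|$ and use abbreviations such as $\mu(m^q;m>V)=\int_{\{|K|>V\}}|K|^q\mu(dK)$. For translation invariant $g\ge0$,

$$\int|K\cap W|\,g(K)\,\Lambda(dK)=N\mu(mg).\tag{2.1}$$

With $\gamma(h)=\int|K\cap(K+h)|\,\mu(dK)$, the volume fraction and the covariance function are given by the classical formulae

$$1-p=e^{-\gamma(o)},\qquad Cov(h)=(1-p)^2(e^{\gamma(h)}-1).\tag{2.2}$$

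A spectral density is an integrable function $f\ge0$ with $Cov(h)=(2\pi)^{-d}\int f(x)e^{-i\langle x,h\rangle}dx$. The function $Cov$ need not be integrable.

Let $F$ be a bounded, real or complex functional of the grain process, and let $D_KF$ be its increment when the grain $K$ is added. The Fock space representation and the Poincaré inequality [8, Chapter 18] give

$$\int|\mathbb ED_KF|^2\Lambda(dK)\le\operatorname{Var}F\le\int\mathbb E|D_KF|^2\Lambda(dK).\tag{2.3}$$

Put $\mathcal Fg(x)=\int g(z)e^{i\langle x,z\rangle}dz$, and let $\sigma$ be the uniform distribution on the sphere $\|x\|=\varrho$. The asymptotics of Bessel functions give

$$J(h):=\int e^{i\langle x,h\rangle}\sigma(dx)=c_d\frac{\cos(\varrho\|h\|-\kappa\pi/2)}{(\varrho\|h\|)^{\kappa}}+O(\|h\|^{-\kappa-1}),\tag{2.4}$$

where $c_d=2^\kappa\Gamma(d/2)/\sqrt\pi$. In particular, $|J(h)|\le C(1+\|h\|)^{-\kappa}$. For a bounded function $a$ let

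$$Q_a(g)=\iint a(z-z')g(z)\overline{g(z')}\,dz\,dz',\qquad\text{so that}\quad Q_J(g)=\int|\mathcal Fg|^2d\sigma .$$

Fix a smooth even function $w:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. For $R>0$ put

$$w_R(h)=\prod_iw(h_i/R),\qquad\psi(y)=\prod_i(1+y_i^2)^{-1},\qquad\psi_R(y)=R^d\psi(Ry).$$

Every cube of side $1/R$ has $\sigma$-measure at most $CR^{1-d}$. Summing over a lattice of such cubes gives

$$\|\sigma*\psi_R\|_\infty\le CR.\tag{2.5}$$

The next lemma is a known restricted form of the Tomas–Stein and trace inequalities. The short proof follows the method of [13].

**Lemma 2.1** *If $|g|\le\mathbb 1_K$ for a compact set $K$ of volume $m$, then*

$$Q_J(g)\le C\min\{m^\theta,\;m\operatorname{diam}K\},$$

*where $C$ depends only on $d$ and, locally boundedly, on $\varrho$.*

**Proof** By (2.5), the Fourier transform of $Jw_R$ is bounded by $CR$. Moreover, $|J(1-w_R)|\le CR^{-\kappa}$. Plancherel's theorem therefore gives $Q_J(g)\le C(mR+m^2R^{-\kappa})$, and the second term is absent if $R\ge4\operatorname{diam}K$. Choose $R=m^{\theta-1}$ or $R=4\operatorname{diam}K$. □

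**Lemma 2.2** *Put $g_{K,\xi}(z)=\mathbb 1_K(z)e^{i\langle\xi,z\rangle}$. The model has a radial, lower semicontinuous spectral density $f$ with values in $[0,\infty]$. There is a measure $\Pi$ of total mass at most $1$, with $\Pi(\{o\})\ge(1-p)^2$, such that*

$$f(\varrho)=\iint Q_J(g_{K,\xi})\,\Pi(d\xi)\mu(dK),\qquad\int a\,Cov\;dh=\iint Q_a(g_{K,\xi})\,\Pi(d\xi)\mu(dK)\tag{2.6}$$

*for all bounded $a$ with compact support. If $\mu(m^\theta)<\infty$, then $f$ is finite and continuous on $\mathbb R^d\setminus\{o\}$.*

**Proof** By (2.2), $Cov=\gamma\chi$ with $\chi=(1-p)^2\sum_{j\ge0}\gamma^j/(j+1)!$. Each summand is continuous, radial and positive definite, and $\chi(o)\le1$. Bochner's theorem gives $\chi(h)=\int e^{i\langle\xi,h\rangle}\Pi(d\xi)$ with a rotation invariant measure $\Pi$ as stated. Hence

$$f(x)=\iint|\mathcal F\mathbb 1_K(x+\xi)|^2\,\Pi(d\xi)\mu(dK)$$

is a radial spectral density. It is lower semicontinuous by Fatou's lemma, and (2.6) follows from Fubini's theorem. Lemma 2.1 and dominated convergence give the last assertion. □

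We always use this version of $f$.

## 3 Rotation averages of kernel estimators

### 3.1 Description of the estimators

Write $R=R_n=1/b_n$. The kernel $k=k_n$ is real and even and may depend on $n$. We assume throughout that

$$1\le R\le n,\qquad R\to\infty,\qquad\int k_n(y)\,dy=1,\qquad|k_n|\le C\psi.\tag{3.1}$$

Every fixed even kernel allowed in [2] qualifies. Put

$$Y=\mathbb 1_W(\mathbb 1_\Xi-p),\qquad v_n(h)=\mathcal Fk_n(h/R),\qquad a=Jv_n,\qquad\phi=\sigma*\big(R^dk_n(R\,\cdot)\big).$$

Then

$$\overline f_n(\varrho)=\int\widehat f_n\,d\sigma=\frac1N\int|\mathcal FY|^2\phi\,dx=\frac1NQ_a(Y).\tag{3.2}$$

Let $\omega_n(h)=|W\cap(W+h)|/N=\prod_i(1-|h_i|/n)_+$. Two choices of $v_n$ will be important.

* The *unsmoothed* estimator has $R=n$ and $v_n=w_{4n}$. Since $v_n=1$ on $W-W$, it is exactly the rotation average of the periodogram $|\mathcal FY|^2/N$.
* The *edge-corrected* estimator has $v_n=w_R/\omega_n$. It combines the edge correction of [6] with a flat-top window as in [10]. Condition (3.1) holds because the continuous, compactly supported functions $t\mapsto w(t)/(1-|t|R/n)$ have derivatives of uniformly bounded variation.

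Put $S(g)=\int|\mathcal Fg|^2(\sigma*\psi_R)\,dx$. By (2.5), (3.1) and Plancherel's theorem,

$$|Q_a(g)|\le CS(g),\qquad\|a*g\|_2^2\le CR\,S(g).\tag{3.3}$$

Applying Lemma 2.1 to the functions $ge^{i\langle y,\cdot\rangle}$, and using (2.5) again, we obtain

$$S(g)\le C\min\{m^\theta,mR\}\qquad\text{if }|g|\le\mathbb 1_K.\tag{3.4}$$

### 3.2 Asymptotic unbiasedness

**Theorem 3.1** *If (3.1) holds and $\mathbb E|M_0|^\theta<\infty$, then $\mathbb E\overline f_n(\varrho)\to f(\varrho)$.*

**Proof** By (3.2), $\mathbb E\overline f_n(\varrho)=\int Jv_n\omega_n\,Cov\;dh$. Thus (2.6) gives

$$\mathbb E\overline f_n(\varrho)-f(\varrho)=\iint Q_{J(v_n\omega_n-1)}(g_{K,\xi})\,\Pi(d\xi)\mu(dK).\tag{3.5}$$

The function $v_n\omega_n$ is the Fourier transform of a signed measure of total variation at most $C$. By Lemma 2.1, the integrand in (3.5) is therefore bounded by $Cm^\theta$ in absolute value. It tends to zero because $v_n\omega_n\to1$ pointwise and boundedly. Dominated convergence completes the proof. □

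### 3.3 Consistency

We first estimate the effect of deleting some of the grains. Let $\mu=\mu_0+\mu_1$, and let $\Xi=\Xi_0\cup\Xi_1$ be the corresponding union of independent Boolean models. Write $F$ and $F_0$ for the estimator (3.2) computed from $\Xi$ and from $\Xi_0$, each centred with its own volume fraction.

**Lemma 3.1** *Let $\mu(m^\theta)<\infty$ and $\varepsilon=\mu_1(m+m^\theta)$. Then*

$$\mathbb E|F-F_0|\le C\big(\varepsilon+\sqrt R\,\mu_1(m)\big),\tag{3.6}$$

$$\operatorname{Var}(F-F_0)\le\frac CN\Big[R\mu_1\big(m(m\wedge N)\big)+R\varepsilon\mu_0(m^2)+\mu\big(m(m\wedge N)(m^{\theta-1}\wedge R)^2\big)\Big].\tag{3.7}$$

*The constants depend on the model only through an upper bound for $\mu(m+m^\theta)$.*

**Proof** Mark each grain with its type $0$ or $1$, and let $\Lambda_0,\Lambda_1$ be the two intensity measures. Define $Y_0$ from $\Xi_0$ as $Y$ is defined from $\Xi$. The field $\Delta=Y-Y_0$ is the centred indicator of $\Xi_1\setminus\Xi_0$ on $W$. Put $p_1=\mathbb P(o\in\Xi_1)\le\mu_1(m)$.

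Adding a grain $K$ of type $1$ changes $\Delta$ by at most $\mathbb 1_{K\cap W}$. For type $0$ the change is at most $\mathbb 1_{K\cap W\cap\Xi_1}$, and $\mathbb E|K\cap W\cap\Xi_1|^\theta\le p_1|K\cap W|^\theta$. Apply the upper bound in (2.3) to $\mathcal F\Delta(x)$ and integrate against $\sigma*\psi_R$. By (3.4) and (2.1),

$$\mathbb ES(\Delta)\le CN\big(\mu_1(m^\theta)+p_1\mu_0(m^\theta)\big)\le CN\varepsilon .$$

In the same way, $\mathbb ES(Y)+\mathbb ES(Y_0)\le CN$. For $u=a*Y$ and $u_0=a*Y_0$, (3.3) now yields

$$\mathbb E\|u\|_2^2+\mathbb E\|u_0\|_2^2\le CRN,\qquad\mathbb E\|u-u_0\|_2^2\le CRN\varepsilon.\tag{3.8}$$

We have $N(F-F_0)=2\int\Delta u_0\,dz+Q_a(\Delta)$ and $\mathbb E(|\Delta(z)|\mid\Xi_0)\le2p_1\mathbb 1_W(z)$. Schwarz's inequality and the preceding bounds give (3.6).

For (3.7), put $Z=\mathbb 1_{W\setminus\Xi}$ and $Z_0=\mathbb 1_{W\setminus\Xi_0}$. For a grain of either type,

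$$N\,D_KF=2\int_KZu\,dz+Q_a(Z\mathbb 1_K).\tag{3.9}$$

The analogous formula holds for $D_KF_0$ if $K$ has type $0$, and $D_KF_0=0$ otherwise. For $G\in L^2(W)$, Schwarz's inequality gives

$$\int\Big(\int_KG\,dz\Big)^2\Lambda_i(dK)\le\mu_i\big(m(m\wedge N)\big)\|G\|_2^2.\tag{3.10}$$

For type $1$ use $G=Zu$. For type $0$ use

$$G=Zu-Z_0u_0=Z(u-u_0)-\mathbb 1_{\Xi_1}Z_0u_0,$$

which satisfies $\mathbb E\|G\|_2^2\le CRN\varepsilon$ by (3.8) and independence. Through (2.3), these two choices give the first two terms of (3.7). The terms containing $Q_a$ give the third, by (3.3), (3.4) and (2.1). □

For $V\ge1$, let $F_V$ be the estimator computed from the grains of volume at most $V$. We apply (3.6) to the full model, and (3.7) with $\mu_0=0$ to the truncated model. This gives

$$\mathbb E|F-F_V|\le C\mu(m^\theta+\sqrt R\,m;\,m>V),\qquad\operatorname{Var}F_V\le\frac CN\mu(Rm^2+m^{2\theta};\,m\le V).\tag{3.11}$$

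**Theorem 3.2** *Assume (3.1).*

(a) *If $\mathbb E|M_0|^\theta<\infty$, then $\mathbb E|\overline f_n(\varrho)-f(\varrho)|\to0$.*

(b) *If $\mathbb E|M_0|^{1+2/d}<\infty$, then $\mathbb E(\overline f_n(\varrho)-f(\varrho))^2\to0$.*

(c) *If $\mathbb E|M_0|^{1+\theta}<\infty$, then $\operatorname{Var}\overline f_n(\varrho)\le C/(b_nN)$.*

**Proof** The bias tends to zero by Theorem 3.1.

For (a), choose $V$ with $V^{\theta-1}=\sqrt n$. The bounds in (3.11) are then at most $C\mu(m^\theta;m>V)$ and $CV^\theta/N=Cn^{(d+3)/4-d}$, respectively. Both tend to zero.

For (b) and (c), use (3.7) with $\mu_0=0$:

$$\operatorname{Var}F\le C\mu\Big(\frac{m(m\wedge N)}N\big[R+(m^{\theta-1}\wedge R)^2\big]\Big).$$

The integrand tends to zero for each $m$. It is at most $2m(m\wedge N)N^{2/d-1}\le2m^{1+2/d}$, which proves (b). It is also at most $(m^2+m^{1+\theta})R/N$, which proves (c). □

### 3.4 Rates of convergence

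Fix $p\in(0,1)$, $q>\theta$, $\beta\ge0$ and $L>0$. Let $\mathcal B$ be the class of isotropic Boolean models with volume fraction $p$ and

$$\lambda\,\mathbb E\big(|M_0|^q+\|M_0\|^\beta\big)\le L .$$

Define

$$s=\begin{cases}(\kappa+1)(q-\theta)&\text{if }q<2,\\ \kappa+\beta(1-2/q)&\text{if }q\ge2,\end{cases}\qquad R_n^*=\min\{n,N^{1/(2s+1)}\},\qquad\delta_n=(R_n^*)^{-s}+N^{\theta/q-1}.$$

**Theorem 3.3** *The edge-corrected estimator with $R=R_n^*$ satisfies*

$$\sup_{\mathcal B}\mathbb E|\overline f_n(\varrho)-f(\varrho)|\le C\delta_n .$$

**Proof** Since $\mu(m)=-\log(1-p)$, the moments $\mu(m^t)$, $1\le t\le q$, are bounded on $\mathcal B$.

Here $v_n\omega_n=w_R$. The integrand in (3.5) is therefore bounded by $C\min\{m^\theta,m^2R^{-\kappa}\}$, and it vanishes if $\|K\|\le R/8$. For $q<2$, this minimum is at most $m^qR^{-s}$. For $q\ge2$, the inequalities of Hölder and Markov give

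$$\mu(m^2;\|K\|>R/8)\le CR^{-\beta(1-2/q)}.$$

In both cases the bias is $O(R^{-s})$.

Suppose that $q\le2\theta$, and take $V=N^{1/q}$ in (3.11). Then

$$\mathbb E|F-\mathbb EF|\le2\,\mathbb E|F-F_V|+(\operatorname{Var}F_V)^{1/2}\le C\Big(\frac{V^\theta}N+\frac{\sqrt R\,V}N+\sqrt{\frac RN}\Big).$$

The first term is $N^{\theta/q-1}$, and the third is at most $R^{-s}$. If $q\ge2$, the second term is at most the third. If $q<2$, it is at most the first, because $V^{\theta-1}\ge n^{d/(d+1)}\ge\sqrt R$. For $q>2\theta$, the same argument with $2\theta$ in place of $q$ gives the bound $C\sqrt{R/N}$. □

### 3.5 Related estimators and earlier work

For $\beta=0$ we have $R_n^*=n$, so the estimator does not depend on $q$. If moreover $d\le3$, then $|J(1-\omega_n)|\le Cn^{-\kappa}$. The proof of Theorem 3.3 then applies to the unsmoothed estimator as well.

Next let $d=2$, $q=4$ and $\beta=2$, so that $R_n^*=\sqrt n$ and $\delta_n\asymp N^{-3/8}$. For the Epanechnikov kernel, $|1-v_n(h)|\le C\min\{1,\|h\|^2/R^2\}$. Hence $|J(v_n\omega_n-1)|\le C\|h\|(R^{-3/2}+1/n)$. Since $\mu(m^2\|K\|)\le L$, formula (3.5) shows that this kernel also attains the rate $\delta_n$.

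Isotropic versions of the periodogram are studied for point processes in [7, 11]. Kernel estimators for lattice fields are treated in [5] under short-range dependence. Theorem 3.2 (a) includes long-range dependent models with $\mathbb E|M_0|^2=\infty$, for which the sample volume fraction can have a stable limit [1].

The closest minimax result known to us is due to Mastrilli [9]. He obtains the rate $N^{-\alpha/(2\alpha+d)}$ for $\alpha$-Hölder structure factors of stationary point processes, $\alpha\le2$, under cumulant conditions up to order four. That setting involves neither isotropy nor grain moments. His lower bound compares a Poisson process with a Cox process. The third construction in Section 4.2 also uses weakly modulated Cox processes.

## 4 Lower bounds

### 4.1 Striped grains

For $\ell\ge1$ and $\sqrt\ell\le t\le\ell$, consider the striped box

$$T(\ell,t)=\big\{z\in[0,\ell]\times[0,t]^{d-1}:\ \operatorname{dist}(\varrho z_1,2\pi\mathbb Z)\le1/10\big\}.$$

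Its volume $m$ and the volume of its unit neighbourhood are both of order $\ell t^{d-1}$.

Let $x=(x_1,x')$ lie on the sphere of radius $\varrho$, with $x_1>0$ and $\|x'\|\le c/t$. Then $|x_1-\varrho|\le c^2/(\varrho\ell)$. For small $c$ it follows that $\cos\langle x,z\rangle\ge1/2$ on $T(\ell,t)$. These points $x$ form a cap of $\sigma$-measure of order $t^{1-d}$, so

$$Q_J(\mathbb 1_{T(\ell,t)})\ge c\,m\ell.\tag{4.1}$$

For $T_\ell=T(\ell,\sqrt\ell)$ we have $m\asymp\ell^{\kappa+1}$ and $m\ell\asymp m^\theta$.

We now place two such sets in phase or out of phase. Put $r=1/(20\varrho)$ and $T_\ell^r=T_\ell\oplus b(o,r)$. For a constant $H$, let $\alpha_+$ be the smallest number not less than $H\ell$ with $\varrho\alpha_+-\kappa\pi/2\in2\pi\mathbb Z$, and let $\alpha_-=\alpha_++\pi/\varrho$.

If $h\in T_\ell^r-T_\ell^r+\alpha_\pm e_1$, then $\varrho h_1$ lies within $3/10$ of $\varrho\alpha_\pm+2\pi\mathbb Z$. For large $H$ we also have $0\le\|h\|-h_1\le C/H$. By (2.4), we can fix $H>1+\sqrt d+2r$, independently of $\ell$, such that

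$$\pm J(h)\ge c\,\ell^{-\kappa}\qquad\text{for all }h\in T_\ell^r-T_\ell^r+\alpha_\pm e_1.\tag{4.2}$$

**Lemma 4.1** *Let $A,A'$ be independent, identically distributed random compact subsets of $T_\ell^r$ with mean volume $\bar m$. Let $\mu_\pm$ be $\lambda$ times the law of a uniform random rotation of $A\cup(A'+\alpha_\pm e_1)$, with empty grains discarded. Let $\mu_0$ be a grain measure with $\mu_0(m^\theta)<\infty$. Then the models $\mu_0+\mu_\pm$ have the same volume fraction $p$, and their spectral densities satisfy*

$$f_+(\varrho)-f_-(\varrho)\ge c\,(1-p)^2\lambda\bar m^2\ell^{-\kappa},$$

*where $c$ depends only on $d$ and $\varrho$.*

**Proof** The two halves of a grain are disjoint. Hence $\gamma_\pm=\gamma_0+\Gamma_\pm$, where $\gamma_0$ is common to both models and $\Gamma_\pm\ge0$ comes from pairs of points in different halves. We have $\Gamma_\pm(o)=0$ and $\int\Gamma_\pm\,dh=2\lambda\bar m^2$. Since $J$ is radial, the inequality in (4.2) holds wherever $\Gamma_\pm>0$.

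The difference of the covariance functions has compact support, and $f_\pm$ are continuous off the origin. Fourier inversion and (2.2) give

$$f_+(\varrho)-f_-(\varrho)=(1-p)^2\int Je^{\gamma_0}\big[(e^{\Gamma_+}-1)-(e^{\Gamma_-}-1)\big]dh\ge c\,(1-p)^2\ell^{-\kappa}\int(\Gamma_++\Gamma_-)\,dh.\qquad\square$$

### 4.2 The minimax rate

**Theorem 4.1** *Let $p\in(0,1)$, $q>\theta$ and $0\le\beta\le q(d+1)/4$, and let $L\ge L_0(d,\varrho,p,q,\beta)$. There is $c>0$ such that, for all large $n$,*

$$\inf_{\widetilde f_n}\,\sup_{\mathcal B}\,\mathbb P\big(|\widetilde f_n-f(\varrho)|\ge c\,\delta_n\big)\ge\frac14,$$

*where the infimum runs over all estimators based on $\Xi\cap W_n$. Together with Theorem 3.3, this shows that the minimax mean absolute error is of exact order $\delta_n$.*

**Proof** We use Le Cam's two-point bound [14, Chapter 2]. Suppose that two laws of $\Xi\cap W$ are within $1/2$ in total variation, and that their values of $f(\varrho)$ differ by $2\delta$. Then every estimator errs by at least $\delta$ with probability at least $1/4$ under one of them. It suffices to treat the two terms of $\delta_n$ separately.

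All pairs come from Lemma 4.1, with $\lambda=\eta\bar m^{-q}$ for a small constant $\eta>0$. In each construction,

$$\bar m\ge c,\qquad\mathbb E|A|^q\le C\bar m^q,\qquad\ell^\beta\le C\bar m^q.$$

Consequently $\mu_\pm(m+m^q+\|K\|^\beta)\le C\eta$. The background $\mu_0$ consists of balls $b(o,r)$, whose intensity $\lambda_0$ is chosen to give volume fraction $p$. For small $\eta$, the product $\lambda_0|b(o,r)|$ lies between $\frac12|\log(1-p)|$ and $|\log(1-p)|$. Both models thus belong to $\mathcal B$ for a suitable $L_0$, and

$$f_+(\varrho)-f_-(\varrho)\ge c\,\eta\,\bar m^{2-q}\ell^{-\kappa}.\tag{4.3}$$

*First construction: rare grains.* Take $A=A'=T_\ell$ with $\ell^{\kappa+1}=N^{1/q}$. Then $\lambda\asymp\eta/N$, and the right side of (4.3) is of order $\eta N^{\theta/q-1}$. If $\ell\le n$, a grain from $\mu_\pm$ hits $W$ with probability at most $C\eta$. The total variation distance is then at most $C\eta$.

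If $\ell>n$, then $q<2d/(d+1)<2$ and $N^{\theta/q-1}=\ell^{-s}\le n^{-s}$. In that case the next construction suffices.

*Second construction: long grains, $q<2$.* Here $s<\kappa$, so $R_n^*=n$. Take $A=A'=T_n$ and $\ell=n$. The right side of (4.3) is of order $\eta n^{-s}$. The distance between the halves of a grain exceeds $\operatorname{diam}W$, so at most one half hits $W$. By translation invariance, the Poisson process of nonempty traces of grains on $W$ has the same intensity measure for both signs. The two laws of $\Xi\cap W$ coincide.

*Third construction: diluted grains, $q\ge2$.* Here $s\ge\kappa$. Put

$$\ell=R_n^*=N^{1/(2s+1)},\qquad m_0=\ell^{\beta/q},\qquad\lambda_1=m_0/|T_\ell| .$$

Let $A$ be the union of the balls of radius $r$ centred at a Poisson process of intensity $\lambda_1$ on $T_\ell$. The assumption $\beta\le q(d+1)/4$ gives

$$\lambda_1^2|T_\ell|=m_0^2/|T_\ell|\le C.\tag{4.4}$$

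Since $\lambda_1\le C$ and $m_0\ge1$, we have $\bar m\asymp m_0$ and $\mathbb E|A|^q\le Cm_0^q$. The right side of (4.3) is of order $\eta\ell^{-s}$.

It remains to bound the total variation distance. The observation is determined by the centres of all balls in $W^r=W\oplus b(o,r)$. A placement $\zeta=(O,y)$ consists of a rotation and a translation, and $d\zeta$ is the product of Haar probability measure and Lebesgue measure. On $W^r$ define

$$g_\zeta=\lambda_1\mathbb 1_{OT_\ell+y},\qquad g_\zeta^\pm=\lambda_1\mathbb 1_{O(T_\ell+\alpha_\pm e_1)+y},\qquad G_\zeta^\pm=g_\zeta+g_\zeta^\pm .$$

These functions vanish for all $\zeta$ outside a set of finite measure.

For $0\le t\le1$, let $\Phi_t$ be the process of centres in $W^r$ under the model $\mu_0+t\mu_++(1-t)\mu_-$. We use the perturbation formula for Poisson processes [8, Chapter 19]. It says that the derivative of the mean of a bounded functional, when the intensity measure moves in the direction of a finite signed measure, is the integral of its mean increment against that measure. For measurable $0\le\varphi\le1$, it gives

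$$\frac d{dt}\mathbb E\varphi(\Phi_t)=\lambda\int\mathbb E\big[\varphi(\Phi_t+\Psi_\zeta^+)-\varphi(\Phi_t+\Psi_\zeta^-)\big]d\zeta,$$

where $\Psi_\zeta^\pm$ is a Poisson process with intensity $G_\zeta^\pm$, independent of $\Phi_t$.

Given the placements and signs of its grains, $\Phi_t$ is a Poisson process with a bounded intensity $U\ge\lambda_0$. Adding an independent Poisson process of intensity $G$ multiplies its conditional law by the density

$$\mathcal L_G=e^{-\int G}\prod_{z\in\Phi_t}\Big(1+\frac{G(z)}{U(z)}\Big),\qquad\text{where}\quad\mathbb E(\mathcal L_G\mathcal L_{G'}\mid U)=\exp\int\frac{GG'}U\,dz .$$

Apply Schwarz's inequality, expand the last exponential, and use $U\ge\lambda_0$. With

$$c_j=\lambda\int\big[(G_\zeta^+)^{\otimes j}-(G_\zeta^-)^{\otimes j}\big]d\zeta,$$

the result is

$$\Big|\frac d{dt}\mathbb E\varphi(\Phi_t)\Big|^2\le\mathbb E\Big(\lambda\int(\mathcal L_{G_\zeta^+}-\mathcal L_{G_\zeta^-})\,d\zeta\Big)^2=\mathbb E\sum_{j\ge1}\frac1{j!}\int\frac{c_j^2}{U^{\otimes j}}\le\sum_{j\ge1}\frac{\|c_j\|_2^2}{j!\,\lambda_0^j}.\tag{4.5}$$

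Expand the tensor powers in $c_j$. The terms involving only one half of a grain cancel, by translation invariance of $d\zeta$. There remain at most $2^{j+1}$ terms. Each has squared norm

$$\lambda^2\iint\Big(\int g_\zeta g_{\zeta'}\Big)^i\Big(\int g_\zeta^\pm g_{\zeta'}^\pm\Big)^{j-i}d\zeta\,d\zeta'\le C^j\Big\|\lambda\int g_\zeta\otimes g_\zeta^\pm\,d\zeta\Big\|_2^2$$

for some $1\le i<j$, where the inequality follows from (4.4).

The product $g_\zeta(z)g_\zeta^\pm(z')$ vanishes unless $\|z-z'\|\le C\ell$ and the angle between $Oe_1$ and $z'-z$ is at most $C\ell^{-1/2}$. These rotations have measure at most $C\ell^{-\kappa}$. For each of them, the contributing translations have measure at most $|T_\ell|$. Hence

$$\lambda\int g_\zeta(z)g_\zeta^\pm(z')\,d\zeta\le C\lambda m_0^2\ell^{-d}\,\mathbb 1\{\|z-z'\|\le C\ell\}.$$

The right side of (4.5) is therefore at most

$$CN\lambda^2m_0^4\ell^{-d}\le C\eta^2N\ell^{-2s-1}=C\eta^2 .$$

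Integration over $t$ shows that the total variation distance is at most $C\eta$. Choosing $\eta$ small completes the proof. □

Notice that both isotropy and $\varrho>0$ are needed when $\beta=0$. Given a frequency $x$, take a small ball $B$ and a vector $y\perp x$ much longer than $\operatorname{diam}W$. The grain $B\cup(B+y)$ with intensity $\lambda$ and the grain $B$ with intensity $2\lambda$ give the same law in $W$. By (2.2), their spectral densities at $x$ differ by at least $(1-p)^2\lambda|B|^2$, so uniform consistency is impossible. For $x=o$ this remains true after a uniform rotation of the grain.

### 4.3 Examples

Put $q^*=d\theta/(\kappa+1)=2d(d+3)/(d+1)^2$, and notice that $2<q^*<2\theta$.

**Theorem 4.2** *In each of the following cases there is an isotropic Boolean model that satisfies $\mathbb E|M_0|^q<\infty$ for all $0<q<q_0$ and has the stated property. For $d=2$ it can be chosen with $\mathbb E\|M_0\|^2<\infty$.*

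(a) *$q_0=\theta$. The spectral density is essentially unbounded on every nonempty open set, and $f(\varrho)=\infty$.*

(b) *$q_0=1+2/d$. For $b_n=1/n$ and any given kernels satisfying (3.1), $\limsup_n\operatorname{Var}\overline f_n(\varrho)=\infty$.*

(c) *$q_0=1+\theta$. For any given kernels and bandwidths satisfying (3.1), $\limsup_nb_nN\operatorname{Var}\overline f_n(\varrho)=\infty$.*

(d) *$q_0=q^*$. For any given estimators $\widetilde f_n$ based on $\Xi\cap W_n$ and $p$, the sequence $n^\kappa(\widetilde f_n-f(\varrho))$ is not bounded in probability.*

**Proof** In each case $\mu=\sum_j\mu_j$, where $\mu_j$ is $\lambda_j$ times the law of a uniform rotation of a set $K_j$ of volume $m_j$.

(a) Choose a sequence $\varrho_j$ in which $\varrho$ and every positive rational occur infinitely often. Let $K_j=T_{\ell_j}$ and $\lambda_j=1/Q_J(\mathbb 1_{K_j})$, both defined with $\varrho_j$ in place of $\varrho$. By (4.1), $\lambda_j\le C_jm_j^{-\theta}$ with $C_j$ independent of $\ell_j$. We can therefore take $\ell_j$ so large that $m_j\ge1$ and

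$$\lambda_j\big(m_j^{\theta-1/j}+|K_j\oplus b(o,1)|\big)\le2^{-j}.$$

The required moments are then finite. Since $\Pi$ has an atom at $o$, (2.6) gives $f(\varrho_j)=\infty$ for all $j$. Lower semicontinuity gives essential unboundedness.

(b) and (c). Choose $n_j$ with $R_{n_j}\ge2^j$. Put $\ell_j=R_{n_j}/j$ and $K_j=T(\ell_j,t_j)$, where

$$t_j=\ell_j,\qquad\lambda_j=\frac{j\,n_j^d}{(m_j\ell_j)^2}\asymp j^{d+1}m_j^{-1-2/d}\qquad\text{in case (b)},$$

$$t_j=\sqrt{\ell_j},\qquad\lambda_j=\frac{jR_{n_j}}{(m_j\ell_j)^2}\asymp j^2m_j^{-1-\theta}\qquad\text{in case (c)}.$$

As $m_j\ge c2^j/j$, all moments of order below $q_0$ are finite. In particular, $\mu(m^\theta)<\infty$.

Let $n=n_j$ with $j$ large. The grains from $\mu_j$ that lie inside $W$ have $\Lambda$-measure at least $\lambda_jN/2$. For such a grain $K$, a point $z_0\in K$ and $|g|\le\mathbb 1_K$, we have

$$Q_a(g)-Q_J(g)=\int k_n(y)\big[Q_J(ge^{i\langle y,\,\cdot\,-z_0\rangle/R})-Q_J(g)\big]dy .$$

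Since $Q_J^{1/2}$ is a seminorm, Lemma 2.1 bounds the bracket by $Cm_j\ell_j\min\{1,\|y\|/j\}$. The integral is thus $o(m_j\ell_j)$, uniformly in $K$ and $g$. Jensen's inequality and (4.1) give

$$\mathbb EQ_a(Z\mathbb 1_K)\ge(1-p)^2Q_J(\mathbb 1_K)-o(m_j\ell_j)\ge c\,m_j\ell_j .$$

Now consider the other term of (3.9). By (3.8) and (3.10), the integral of its squared mean over the same grains is at most $C\lambda_jm_j^2RN=o(\lambda_jNm_j^2\ell_j^2)$. The lower bound in (2.3) yields

$$\operatorname{Var}\overline f_n(\varrho)\ge c\,\lambda_j(m_j\ell_j)^2/N .$$

The right side equals $cj$ in case (b) and $cjR/N$ in case (c).

(d) Put $n_j=2^j$ and $\lambda_j=1/(jn_j^d)$, and define $\ell_j$ by $\ell_j^{\kappa+2}=j^2n_j^{\kappa+1}$. For a sequence of signs $\epsilon=(\epsilon_j)$, let $K_j$ be the grain of Lemma 4.1 with $A=A'=T_{\ell_j}$ and sign $\epsilon_j$. Up to a power of $j$, the quantity $\lambda_jm_j^q$ is of order $n_j^{d(q/q^*-1)}$. It is therefore summable for $q<q^*$. All these models have the same volume fraction.

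Since $\ell_j=o(n_j)$, reversing $\epsilon_j$ changes the law of $\Xi\cap W_{n_j}$ by $O(1/j)$ in total variation. By Lemma 4.1 it changes $f(\varrho)$ by at least $2c\lambda_j\ell_j^{\kappa+2}=2cjn_j^{-\kappa}$. For independent symmetric signs, the average over $\epsilon$ of

$$\mathbb P_\epsilon\big(n_j^\kappa|\widetilde f_{n_j}-f_\epsilon(\varrho)|\ge cj\big)$$

is consequently at least $1/2-O(1/j)$. By Fatou's lemma, the upper limit of these probabilities exceeds $1/3$ for some fixed $\epsilon$. This proves (d).

Finally, let $d=2$. In cases (b)–(d) we have $\|K_j\|^2\le Cm_j^{4/3}$, and $4/3<\theta$. In case (a) this holds with a constant depending on $j$, which is absorbed by enlarging $\ell_j$. Hence $\mathbb E\|M_0\|^2<\infty$. □

## 5 Appendix

We finish with the central limit theorem whose moment exponent is optimal by Theorem 4.2 (d).

**Theorem 5.1** *Let $\Xi$ be an isotropic Boolean model with $\mathbb E|M_0|^{q^*}<\infty$. Use the edge-corrected estimator with $R=n$ or, if $d=2$, the unsmoothed estimator, and write $v_n(h)=v(h/n)$. For finitely many distinct radii $\varrho_i>0$, the variables $n^\kappa(\overline f_n(\varrho_i)-f(\varrho_i))$ converge jointly in distribution to independent centred normal variables with variances*

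$$\tau^2\varrho_i^{1-d}f(\varrho_i)^2,\qquad\text{where}\quad\tau^2=c_d^2\int\|t\|^{1-d}v(t)^2\omega_1(t)\,dt .$$

**Proof** Since $q^*>2$, the function $Cov$ is integrable. In both cases $n^\kappa J(v_n\omega_n-1)$ is uniformly bounded and tends to zero pointwise. The bias is therefore $o(n^{-\kappa})$.

*Reduction to bounded grains.* Take $V=N^{1/q^*}$. Then $V^\theta/N=n^{-\kappa}$, $V\le\sqrt N$ and $V^{2\theta-q^*}=n$. By (3.11),

$$n^\kappa\,\mathbb E|F-F_V|\le C\mu(m^{q^*};m>V)\to0 .$$

Fix $\ell$, and let $F_0$ be computed from the grains whose shape satisfies $\|K\|\le\ell$. For large $n$, (3.7) applied to the truncated model gives

$$n^{2\kappa}\operatorname{Var}(F_V-F_0)\le C\mu(m+m^2;\|K\|>\ell)+C\mu\big(m^{q^*}(m/V)^{2\theta-q^*};m\le V\big).$$

The second term tends to zero as $n\to\infty$, and the first as $\ell\to\infty$. The spectral densities of the bounded models converge to $f$, by (2.2) and dominated convergence. It thus suffices to treat bounded grains.

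*Higher cumulants.* For bounded grains, the cumulant functions of $\mathbb 1_\Xi$ are bounded and vanish unless their arguments lie within a bounded distance of each other. An intersection of translates of $W$ is a box. Hence

$$|\operatorname{cum}(\mathcal FY(x_1),\dots,\mathcal FY(x_i))|\le C_iB_n(x_1+\dots+x_i),\qquad B_n(y)=\prod_{l=1}^d\min\{n,2/|y_l|\}.$$

Bounds of this type are used in [4]. Scaling and Young's inequality give $B_n^{*i}(o)\le C_iN$ for all $i\ge1$.

By (3.2), $N\overline f_n(\varrho)=\int\mathcal FY(x)\,\mathcal FY(-x)\,\phi(x)\,dx$, where $\|\phi\|_\infty\le Cn$ and $\|\phi\|_1\le C$. The formula for cumulants of products [3, Theorem 2.3.2] expresses a joint cumulant of $j$ such integrals as a sum over connected multigraphs with $j$ edges. Each edge carries one integration variable. Each vertex carries the joint cumulant of the factors $\mathcal FY(\pm x)$ at its incident edge ends. Since $Y$ is centred, only graphs with all degrees at least two contribute, and these have $i\le j$ vertices.

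Choose a spanning tree, and bound $|\phi|$ by $Cn$ on its $i-1$ edges. Replace the tree variables by the sums at $i-1$ of the vertices. This substitution preserves volume, and all $i$ vertex sums add up to zero. Integration over the tree variables therefore gives $B_n^{*i}(o)$. Each remaining edge contributes at most $\|\phi\|_1$.

The graph thus contributes $O(Nn^{i-1})$. The cumulants of order $j\ge3$ of the variables $n^\kappa\overline f_n=N\overline f_n/\sqrt{nN}$ are therefore $O((n/N)^{j/2-1})$, and they tend to zero.

*Covariances.* Let $a,a'$ correspond to radii $\varrho,\varrho'$. For $j=2$, the graph with one vertex contributes $O(N)$. The two remaining graphs give

$$n^{2\kappa}\operatorname{Cov}\big(\overline f_n(\varrho),\overline f_n(\varrho')\big)=\frac2n\iiint Cov(y)\,Cov(y')\,a(h)\,a'(h+y-y')\,\omega_n(h)\,dh\,dy\,dy'+O(1/n).$$

Here $y,y'$ range over a bounded set. We have replaced the volume of an intersection of four translates of $W$ by $N\omega_n(h)$. The error in this volume is $O(N/n)$, which suffices because $\|a\|_2\|a'\|_2\le Cn$.

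Insert (2.4), substitute $h=nt$, and use

$$\|nt+y-y'\|=n\|t\|+\langle t/\|t\|,y-y'\rangle+o(1),\qquad t\ne o .$$

By the Riemann–Lebesgue lemma in the variable $\|t\|$, the limit is zero if $\varrho\ne\varrho'$. If $\varrho=\varrho'$, it is

$$c_d^2\varrho^{1-d}\int\|t\|^{1-d}v(t)^2\omega_1(t)\iint Cov(y)\,Cov(y')\cos\big(\varrho\langle t/\|t\|,y-y'\rangle\big)\,dy\,dy'\,dt .$$

The inner double integral equals $f(\varrho)^2$ by isotropy. The method of cumulants completes the proof. □
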